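# A Short Consistency Proof for QTree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Consistency Theorem of Tran, Buck and Klüppelberg for QTree, an estimator of a root-directed tree in a noisy max-linear Bayesian network. Both parts of the theorem follow, under the stated hypotheses, from one comparison of reversed hazard rates. The original proof treats a different model from the one in the statement, in which the noise does not propagate. We settle that model too. There, the claim for the quantile-to-mean gap holds in full. The claim for the lower quantile gap holds under a log-concavity property that the original proof uses implicitly, and can fail without it.

*Keywords:* Bayesian network, dispersive order, extreme value analysis, max-linear model, reversed hazard rate, strong consistency.

## 1. Introduction

Graphical models for extremes describe how a rare event, such as a flood, travels through a network. In the max-linear Bayesian networks of Gissibl and Klüppelberg (2018), each variable is a weighted maximum of its parents and an innovation. Without noise, the left endpoints of the ratios of two variables reveal the ancestral relations (Gissibl et al., 2021). Buck and Klüppelberg (2021) extend this to one-sided noise that propagates along the edges. Adams et al. (2025) estimate the weights of a known graph under Gaussian noise.

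Unbounded two-sided noise removes the endpoint. The algorithm QTree of Tran, Buck and Klüppelberg (2024), henceforth TBK, therefore scores each possible edge by the spread of the lower tail of a log-ratio, and returns a spanning tree of least score.

### 1.1. The Consistency Theorem

Theorem 1 of TBK says that QTree is strongly consistent for two scores, the lower quantile gap and the quantile-to-mean gap. The only earlier proof we know of is theirs. It finds the tail of a convolution by Laplace's method, differentiates this tail, and determines the sign of a mixed second derivative of an implicitly defined quantile function. The second score is handled by a separate, informal argument.

Two models occur in TBK. The theorem is stated for their equation (9), where the noise enters the recursion. The proof, like their equation (4), adds the noise after the recursion has been solved. We treat both.

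### 1.2. Main contributions and structure of the paper

Theorem 1 below is the theorem as stated by TBK, with no added hypothesis. We show that, at low quantile levels, every true edge has a larger reversed hazard rate than every false edge, by a fixed factor. One integration then gives the result for both scores. We need no convolution asymptotics and no derivative of the noise density.

Theorem 2 covers the other model. There a sign-change argument of a few lines replaces the variational calculation, and an example shows that the regularity it requires cannot be omitted.

From TBK we keep two ideas: the reduction to comparisons between single edges, and the use of max-stability to obtain a logistic law. Both are proved again here. That the noise along a path governs the lower tail appears, for one-sided noise, in Buck and Klüppelberg (2021, Theorem 3.12). That light-tailed summands share a large deviation equally is classical; see Balkema et al. (1993) and Broniatowski and Cao (2012). The sign-change argument is a tail version of the preservation of the dispersive order under log-concave convolution (Lewis and Thompson, 1981; Shaked, 1982). Recovering an endpoint from noisy extremes, as in Section S2.2, is an idea found in Goldenshluger and Tsybakov (2004).

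Section 2 presents the models, the algorithm and the theorems, and Section 3 is a summary. All proofs are in the Supplementary Material below.

**Notations.** We write $j\rightsquigarrow i$ if there is a directed path of positive length from $j$ to $i$, and put $\mathrm{An}(i)=\{i\}\cup\{j:j\rightsquigarrow i\}$. Further, $a\sim b$ means $a/b\to1$, and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$.

## 2. The algorithm

### 2.1. The data generation models

Let $\mathcal T$ be a root-directed spanning tree on a finite set $V$. Thus one edge leaves each node other than the root, and all paths lead to the root. The edges $j\to i$ carry weights $c_{ij}\in\mathbb R$. The model with *propagating noise* is

$$X_i=\Big(Z_i\vee\bigvee_{j:\,j\to i}(c_{ij}+X_j)\Big)+\varepsilon_i,\qquad i\in V. \tag{P}$$

The model with *measurement noise* is

$$X_i=Y_i+\varepsilon_i,\qquad Y_i=Z_i\vee\bigvee_{j:\,j\to i}(c_{ij}+Y_j),\qquad i\in V. \tag{M}$$

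> **Gumbel-Gaussian assumption.** All $Z_i$ and $\varepsilon_i$ are independent, and $\mathbb P(Z_i\le z)=\exp(-e^{-z/\beta})$ for some $\beta>0$. The $\varepsilon_i$ are copies of a variable $\varepsilon$ with a symmetric density $f$ such that, for some $C_0,K>0$ and $p>1$,
> $$f(y)\sim C_0e^{-K|y|^p},\qquad |y|\to\infty. \tag{1}$$

This assumption is in force throughout. TBK also ask that $f$ be differentiable in the tail, which we do not need.

### 2.2. The QTree algorithm

For $i\ne j$, let $D_{ij}=X_i-X_j$ have distribution function $F_{ij}$ and quantile function $q_{ij}$. The *lower quantile gap* and the *quantile-to-mean gap* of the possible edge $j\to i$ are

$$v_{ij}(\underline r,\overline r)=q_{ij}(\overline r)-q_{ij}(\underline r),\qquad v_{ij}(\underline r)=\mathbb ED_{ij}-q_{ij}(\underline r).$$

Given $n$ independent copies of $X$, QTree computes the empirical version $\hat v_{ij}$ of one of these gaps and sets $w_{ij}=\hat v_{ij}^{\,2}/n$. It returns a root-directed spanning tree, with any root, that minimizes the sum of the $w_{ij}$ over its edges. As in the theorem of TBK, all observations are used, so their cut-off is $\alpha=0$. *Strong consistency* means that, almost surely, the output equals $\mathcal T$ for all large $n$.

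### 2.3. Theoretical properties of QTree

**Theorem 1 (Consistency Theorem).** *In model (P) there is an $r^*>0$ such that QTree is strongly consistent*

*(a) with the lower quantile gap, whenever $0<\underline r<\overline r<r^*$;*

*(b) with the quantile-to-mean gap, whenever $0<\underline r<r^*$.*

**Remark 1.** Consider how $D_{ij}$ can become very negative. Along a true edge, one noise variable must produce the whole deviation. Along a longer path, several noise variables share it, which is cheaper. If there is no path, a Gumbel innovation can produce it, which is cheaper still. So true edges have the steepest lower tails.

**Theorem 2.** *Consider model (M), and let $g=f*f$ be the density of $\varepsilon_i-\varepsilon_j$.*

*(a) Conclusion (a) of Theorem 1 holds if $g$ is log-concave on some half-line $(-\infty,x_0)$.*

*(b) With no extra hypothesis, conclusion (b) of Theorem 1 holds. Moreover, for each $\overline r\in(0,1)$, the lower quantile gap gives strong consistency for all sufficiently small $\underline r$.*

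*(c) There is a smooth symmetric $f$ satisfying (1) with $p=2$ for which conclusion (a) of Theorem 1 fails on the tree $1\to2\to3$.*

**Remark 2.** A convolution of log-concave densities is log-concave (Ibragimov, 1956). So Theorem 2(a) covers every log-concave $f$ satisfying (1), including the Gaussian. Its hypothesis is also what the proof in TBK relies on. That proof differentiates an asymptotic formula for $g$, treats the resulting expression for $g'/g$ as exact, and uses its monotonicity. By Theorem 2(c), this step cannot be justified from (1) and differentiability alone.

## 3. Summary

The Consistency Theorem, as stated, reduces to a first-order comparison of reversed hazard rates. Under measurement noise, a child and a more distant descendant carry the same amount of noise. Their means still separate them, so the default score of QTree, the quantile-to-mean gap, remains consistent. Two nearby low quantiles may fail to separate them if the noise density oscillates.

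## Supplementary Material

Section S1 contains the whole proof of Theorem 1. Section S2 proves Theorem 2.

## S1. Proof of the Consistency Theorem

Lemma S1 reduces consistency to inequalities between gaps. Lemmas S2 and S3 bound the reversed hazard rate for pairs without and with a directed path. Sections S1.1 and S1.2 apply to both models.

### S1.1. Reduction to reversed hazard rates

Let $\mu_i$ be the sum of the weights on the path from $i$ to the root. Adding $\mu_i$ to $X_i$, $Y_i$ and $Z_i$ changes no gap and turns every weight into $0$. So we assume from now on that $c_{ij}=0$ and

$$\mathbb P(Z_i\le z)=\exp(-\theta_ie^{-z/\beta}),\qquad \theta_i=e^{\mu_i/\beta}.$$

Each $D_{ij}$ is integrable and has an everywhere positive density. To see the latter, we may assume $i\notin\mathrm{An}(j)$, since $D_{ji}=-D_{ij}$. Then $D_{ij}=U+\varepsilon_i$, where $U\ge Z_i-X_j$ is unbounded above and independent of $\varepsilon_i$. The density $\mathbb Ef(x-U)$ is therefore positive by (1).

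Define the reversed hazard rate at level $r$ by

$$\lambda_{ij}(r)=F_{ij}'(x)/F_{ij}(x),\qquad x=q_{ij}(r).$$

Statements about densities and rates are meant outside a Lebesgue null set. The substitution $r=F_{ij}(x)$ gives

$$v_{ij}(\underline r,\overline r)=\int_{\underline r}^{\overline r}\frac{dr}{r\,\lambda_{ij}(r)}. \tag{S1}$$

Lower quantile gaps are positive. So are quantile-to-mean gaps for small $\underline r$, because $q_{ij}(\underline r)\to-\infty$.

Call a possible edge *true* if it belongs to $\mathcal T$, and *false* otherwise. A *rival* of the true edge $j\to i$ is a false edge that leaves either $j$ or the root of $\mathcal T$.

**Lemma S1.** *If all gaps are positive and each true edge has a smaller gap than each of its rivals, then QTree is strongly consistent.*

*Proof.* Let $\mathcal T'\ne\mathcal T$ be a root-directed spanning tree. Match the edge of $\mathcal T$ leaving $j$ with the edge of $\mathcal T'$ leaving $j$. If $j$ is the root of $\mathcal T'$, use instead the edge of $\mathcal T'$ leaving the root of $\mathcal T$. This bijection matches each true edge with itself or with a rival, and at least one with a rival. Hence $\mathcal T$ is the unique minimizer of $\sum v_{ij}^2$.

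Sample means converge almost surely, and so do sample quantiles, since $F_{ij}$ is strictly increasing. Thus $nw_{ij}\to v_{ij}^2$ almost surely. As there are finitely many trees, the claim follows. ∎

### S1.2. Pairs without a directed path

Unrolling the recursion gives

$$X_i=\bigvee_{m\in\mathrm{An}(i)}(Z_m+N_{im}).$$

In (P), $N_{im}$ is the sum of the noise on the path from $m$ to $i$, both ends included. In (M), $N_{im}=\varepsilon_i$.

If $j\rightsquigarrow i$, it follows that $X_i=W\vee(X_j+S)$, where $W$ is the maximum over $m\in\mathrm{An}(i)\setminus\mathrm{An}(j)$. In (P), $S$ is the sum of the noise at the nodes after $j$ on the path to $i$. In (M), $S=\varepsilon_i-\varepsilon_j$. Setting $L=W-X_j$ gives the first line of

$$D_{ij}=\begin{cases}L\vee S,& j\rightsquigarrow i,\\ L\wedge S,& i\rightsquigarrow j,\\ L,&\text{otherwise.}\end{cases} \tag{S2}$$

The second line follows by exchanging $i$ and $j$ and changing the signs of $L$ and $S$. In the third, $L=X_i-X_j$, and $\mathrm{An}(i)\cap\mathrm{An}(j)=\emptyset$ because no node has two children.

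By the symmetry of $f$, $S$ is a sum of some number $\ell\ge1$ of independent copies of $\varepsilon$. If they sum to $x$, one of them is at most $x/\ell$. So the density of $S$ satisfies

$$f_S(x)\le\ell\sup_{y\le x/\ell}f(y)=O\big(e^{-K|x/\ell|^p}\big),\qquad x\to-\infty. \tag{S3}$$

In each case $L$ is a difference of maxima over two disjoint sets of innovations. For independent Gumbel variables of scale $\beta$ with parameters $\theta$ and $\theta'$, the maximum is Gumbel with parameter $\theta+\theta'$. Their difference has the logistic distribution function $1/(1+(\theta/\theta')e^{-x/\beta})$, whose logarithmic derivative is at most $1/\beta$. So $L$ is logistic given the noise, and

$$\mathbb P(L\le x-t\mid\text{noise})\ge e^{-t/\beta}\,\mathbb P(L\le x\mid\text{noise}),\qquad x\in\mathbb R,\ t\ge0. \tag{S4}$$

**Lemma S2.** *If there is no path from $j$ to $i$, then $\lambda_{ij}(r)\le1/\beta+o(1)$ as $r\downarrow0$.*

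*Proof.* By (S2) and (S4), for $x\le0$,

$$F_{ij}(x)\ge\mathbb P(L\le x)\ge e^{x/\beta}\,\mathbb P(L\le0).$$

The density of $D_{ij}$ is at most the sum of the densities of $L$ and, where present, $S$. The first is at most $\mathbb P(L\le x)/\beta\le F_{ij}(x)/\beta$ by (S4). The second is $o(F_{ij}(x))$ by (S3), since $p>1$. ∎

### S1.3. Pairs joined by a directed path

Put $h(y)=Kp|y|^{p-1}$. For $y<0$ we have $\int_{-\infty}^yh(z)e^{-K|z|^p}dz=e^{-K|y|^p}$. Hence (1) gives, as $y\to-\infty$,

$$f(y)\sim\sup_{z\le y}f(z)\sim\mathbb E[h(\varepsilon);\varepsilon\le y],\qquad \log\mathbb P(\varepsilon\le y)\sim-K|y|^p. \tag{S5}$$

**Lemma S3.** *In model (P), let there be a path of length $\ell$ from $j$ to $i$. Define $u>0$ by $r=e^{-Ku^p}$. Then, as $r\downarrow0$,*

$$\lambda_{ij}(r)\le\big(\ell^{1/p-1}+o(1)\big)h(u),$$

*and $\lambda_{ij}(r)\sim h(u)$ if $\ell=1$.*

*Proof.* Write $S=e_1+\dots+e_\ell$, with order statistics $e_{(1)}\le\dots\le e_{(\ell)}$. Since $X_j$ does not involve the $e_m$, the variable $L=W-X_j$ is continuous and nondecreasing in each of them. Let $x=q_{ij}(r)$, which tends to $-\infty$, and let $A=\{L\le x,\ S\le x\}$. Then $\mathbb P(A)=r$.

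*Step 1: the summands share the deviation.* Let $L^0$ be the value of $L$ when all $e_m$ are set to $0$. It is independent of the $e_m$ and also satisfies (S4). The event $A$ occurs if $L^0\le x$ and all $e_m\le x/\ell$. Therefore

$$r\ge e^{x/\beta}\,\mathbb P(L^0\le0)\,\mathbb P(\varepsilon\le x/\ell)^\ell.$$

Taking logarithms and using (S5), we get $|x|\ge(1-o(1))\ell^{1-1/p}u$.

Put $a_m=\mathbb E[|e_{(m)}|^p\mid A]^{1/p}$. On $A$ we have $\sum|e_m|\ge|x|$, so $\sum a_m\ge|x|$. For every $K'\in(0,K)$, Jensen's inequality gives

$$\exp\Big(K'\sum a_m^p\Big)\le\mathbb E\Big[e^{K'\sum|e_m|^p}\,\Big|\,A\Big]\le\big(\mathbb Ee^{K'|\varepsilon|^p}\big)^\ell e^{Ku^p},$$

and the last expectation is finite. Together these bounds show that

$$\sum(a_m/u)^p\le1+o(1),\qquad\sum a_m/u\ge\ell^{1-1/p}-o(1).$$

Every limit point of the bounded vector $(a_m/u)_m$ thus attains equality in Hölder's inequality, and so has all entries equal to $\ell^{-1/p}$. In particular,

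$$\mathbb E[h(e_{(1)})\mid A]\le h(a_1)\sim\ell^{1/p-1}h(u). \tag{S6}$$

*Step 2: the upper bound.* Let $A_m=A\cap\{e_m=e_{(1)}\}$. These events partition $A$ up to a null set. For $t>0$,

$$\mathbb P(x-t<D_{ij}\le x)\le\mathbb P(A,\,L>x-t)+\sum_m\mathbb P(A_m,\,S>x-t).$$

Since $S$ is a function of the noise, (S4) bounds the first term by $tr/\beta$.

For the $m$-th summand, condition on all innovations and noise variables except $e_m$. Lowering $e_m$ preserves $A_m$, so $A_m=\{e_m\le\tau\}$ for some $\tau\in[-\infty,x/\ell]$. If $\tau$ is finite, then $S\le x$ at $e_m=\tau$, so $S>x-t$ forces $e_m>\tau-t$. By (S5), the conditional probability is at most

$$t\sup_{z\le\tau}f(z)\le(1+o(1))\,t\int_{-\infty}^{\tau}h(z)f(z)\,dz,$$

uniformly in $t$ and in $\tau\le x/\ell$. So the sum over $m$ is at most $(1+o(1))\,t\,\mathbb E[h(e_{(1)});A]$. Dividing by $tr$ and letting $t\downarrow0$ gives

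$$\lambda_{ij}(r)\le1/\beta+(1+o(1))\,\mathbb E[h(e_{(1)})\mid A].$$

As $h(u)\to\infty$, the upper bound follows from (S6).

*Step 3: the lower bound for $\ell=1$.* By (P), $D_{ij}=U+\varepsilon_i$ with $U\ge0$ independent of $\varepsilon_i$. By (S5) and the bound on $|x|$ from Step 1,

$$F_{ij}'(x)=\mathbb Ef(x-U)\sim\mathbb E[h(\varepsilon_i);\varepsilon_i\le x-U]\ge h(x)\,r\ge(1-o(1))\,h(u)\,r.\qquad∎$$

### S1.4. Proof of Theorem 1 for both gaps

Fix $\gamma\in(2^{1/p-1},1)$. By Lemmas S2 and S3, there is an $r_0\in(0,1)$ such that

$$\lambda_{i'j'}(r)\le\gamma\,\lambda_{ij}(r),\qquad0<r<r_0,$$

for every true edge $j\to i$ and every false edge $j'\to i'$. By (S1),

$$v_{ij}(\underline r,\overline r)\le\gamma\,v_{i'j'}(\underline r,\overline r),\qquad0<\underline r<\overline r\le r_0.$$

Lemma S1 now gives (a).

Each quantile-to-mean gap $v(\underline r)$ differs from the corresponding $v(\underline r,r_0)$ by a constant. Hence, as $\underline r\downarrow0$,

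$$v_{i'j'}(\underline r)-v_{ij}(\underline r)\ge(1-\gamma)\,v_{i'j'}(\underline r,r_0)-O(1)\longrightarrow\infty.$$

Lemma S1 gives (b). ∎

## S2. Proof of Theorem 2

In model (M), $D_{ij}=U_{ij}+\eta$, where $U_{ij}=Y_i-Y_j$ is independent of $\eta=\varepsilon_i-\varepsilon_j$. The density $g$ of $\eta$ is everywhere positive by (1). Let $G$ be its distribution function.

Apply (S2) with zero noise. If there is no path from $j$ to $i$, then $U_{ij}$ is unbounded below. If $j\rightsquigarrow i$, then $U_{ij}$ has distribution function

$$H_{ij}(y)=\frac{\mathbf 1\{y\ge0\}}{1+\kappa_{ij}e^{-y/\beta}},\qquad\kappa_{ij}=\frac{\sum_{m\in\mathrm{An}(i)\setminus\mathrm{An}(j)}\theta_m}{\sum_{m\in\mathrm{An}(j)}\theta_m}. \tag{S7}$$

A rival of the true edge $j\to i$ is either a pair without a directed path, or a *shortcut* $j\to k$ with $i\rightsquigarrow k$. For a shortcut $\kappa_{ij}<\kappa_{kj}$, so $H_{ij}>H_{kj}$ on $[0,\infty)$. Consequently

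$$F_{ij}>F_{kj}\quad\text{on }\mathbb R. \tag{S8}$$

### S2.1. Proof of (a): the lower quantile gap

On $(-\infty,x_0)$, let $\psi$ be the right derivative of $\log g$. It is nonincreasing. It tends to $\infty$ at $-\infty$, because $g$ decays faster than any exponential by (S3). Also $g(y)=\mathbb E[\psi(\eta);\eta\le y]$ for $y<x_0$. So for $j\rightsquigarrow i$ and $x<x_0$,

$$F_{ij}'(x)=\mathbb Eg(x-U_{ij})=\int_{-\infty}^x\psi(y)H_{ij}(x-y)g(y)\,dy\ge\psi(x)F_{ij}(x). \tag{S9}$$

Thus $\lambda_{ij}(r)\to\infty$ for a true edge. By Lemma S2, for small $r$ this rate exceeds that of every pair without a path.

Now let $j\to k$ be a shortcut. Put $x=q_{ij}(r)$ and $x'=q_{kj}(r)$. By (S8), $x<x'<x_0$ for small $r$. The function

$$\delta(y)=H_{ij}(x-y)-H_{kj}(x'-y)$$

satisfies $\int\delta g=r-r=0$. It vanishes for $y>x'$ and is negative on $(x,x']$. For $y\le x$ it has the sign of $\kappa_{kj}e^{-x'/\beta}-\kappa_{ij}e^{-x/\beta}$. This sign does not depend on $y$, so it must be positive. By (S9),

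$$r\big(\lambda_{ij}(r)-\lambda_{kj}(r)\big)=\int_{-\infty}^{x'}\big(\psi(y)-\psi(x)\big)\delta(y)g(y)\,dy>0,$$

since the integrand is nonnegative, and positive near $-\infty$. Now (S1) and Lemma S1 apply. ∎

### S2.2. Proof of (b): the quantile-to-mean gap

We first show that $G(y-t)=o(G(y))$ as $y\to-\infty$, for each $t>0$. Write $\eta=\varepsilon+\varepsilon'$ with independent copies, and put $\tau=(y-\varepsilon')\wedge(y/2)$. If $\eta\le y-t$ and $\varepsilon\le\varepsilon'$, then $\varepsilon\le\tau-t/2$. Since $f(z-t/2)/f(z)\to0$ as $z\to-\infty$,

$$G(y-t)\le2\,\mathbb P(\varepsilon\le\tau-t/2)=o\big(\mathbb P(\varepsilon\le\tau)\big)=o(G(y)).$$

Now take $y=G^{-1}(r)$. If $\mathbb P(U_{ij}\le a)>0$ and $t>0$, then for small $r$

$$F_{ij}(y+a+t)\ge\mathbb P(U_{ij}\le a)\,G(y+t)>r,$$

so $q_{ij}(r)\le y+a+t$. Without a path, $a$ is arbitrary. If $j\rightsquigarrow i$, we may take $a=0$, and also $q_{ij}(r)\ge y$ because $U_{ij}\ge0$. Hence, as $\underline r\downarrow0$,

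$$v_{ij}(\underline r)+G^{-1}(\underline r)\longrightarrow\begin{cases}\mathbb ED_{ij},&j\rightsquigarrow i,\\ \infty,&\text{otherwise.}\end{cases}$$

For fixed $\overline r$, the same holds for $v_{ij}(\underline r,\overline r)$ with $q_{ij}(\overline r)$ in place of $\mathbb ED_{ij}$. In both cases (S8) shows that a true edge has a strictly smaller limit than each of its rivals. Lemma S1 applies. ∎

### S2.3. Proof of (c): a counterexample

Take the tree $1\to2\to3$ with zero weights, and let

$$f(y)=C_0e^{-y^2}\big(1+b(y)\cos(y^2)\big),\qquad b(y)=\tfrac12(1+y^2)^{-1/8},$$

where $C_0$ is the normalizing constant. This density is smooth and symmetric, and satisfies (1).

Let $x\to-\infty$ and put $s=x^2/2$. Then

$$g(x)=C_0^2e^{-s}\int_{\mathbb R}e^{-2y^2}\prod_{\pm}\Big(1+b(\tfrac x2\pm y)\cos\big((\tfrac x2\pm y)^2\big)\Big)\,dy.$$

Replacing $b(x/2\pm y)$ by $b(x/2)$ changes the integral by $O(1/|x|)$. Indeed, $b'(z)=O(|z|^{-5/4})$, and the range $|y|>|x|/4$ contributes an exponentially small amount.

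The product of the two cosines is $\frac12\cos(s+2y^2)+\frac12\cos(2xy)$. We use

$$\int_{\mathbb R} e^{-\zeta y^2+\mathrm i\omega y}dy=\sqrt{\pi/\zeta}\;e^{-\omega^2/(4\zeta)},\qquad\operatorname{Re}\zeta>0.$$

It shows that the single cosines and $\cos(2xy)$ contribute exponentially little, while $\cos(s+2y^2)$ integrates to $\operatorname{Re}\big(e^{\mathrm is}\sqrt{\pi/(2-2\mathrm i)}\big)$. Since $b(x/2)^2=\frac14(1+s/2)^{-1/4}$, there are constants $C>0$ and $z\in\mathbb C\setminus\{0\}$ with

$$g(x)=Ce^{-s}\big(1+s^{-1/4}\operatorname{Re}(ze^{\mathrm is})+O(s^{-1/2})\big). \tag{S10}$$

For $k=2,3$, (S7) shows that $U_{k1}$ has an atom of mass $1/k$ at $0$ and a bounded density on $(0,\infty)$. So $F_{k1}'(x)=g(x)/k+O(G(x))$. By (S10), $G(x)=O(s^{-1/2}e^{-s})$, and therefore $kF_{k1}'$ also has the expansion (S10). Integrating it gives

$$kF_{k1}(x)=\frac{Ce^{-s}}{|x|}\Big(1+s^{-1/4}\operatorname{Re}\frac{ze^{\mathrm is}}{1-\mathrm i}+O(s^{-1/2})\Big).$$

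Put $s_k=q_{k1}(r)^2/2$ and $z'=z-z/(1-\mathrm i)\ne0$. The two expansions yield, as $r\downarrow0$,

$$s_2-s_3\to\log\tfrac32,\qquad\lambda_{k1}(r)=\sqrt{2s_k}\,\big(1+s_k^{-1/4}\operatorname{Re}(z'e^{\mathrm is_k})+O(s_k^{-1/2})\big).$$

Hence

$$\frac{\lambda_{31}(r)}{\lambda_{21}(r)}=1+s_3^{-1/4}\Big(\operatorname{Re}\big[z'\big(1-e^{\mathrm i\log(3/2)}\big)e^{\mathrm is_3}\big]+o(1)\Big).$$

The coefficient of $e^{\mathrm is_3}$ is nonzero, and $s_3$ tends continuously to $\infty$. So $\lambda_{31}>\lambda_{21}$ on intervals $[\underline r,\overline r]$ arbitrarily close to $0$. For these levels, (S1) gives $v_{31}<v_{21}$. Almost surely, the tree $\{1\to3,\ 2\to3\}$ then has a smaller score than $\mathcal T$ for all large $n$. ∎
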